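# The price of flexibility in the ordered Weber problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ordered Weber problem the weighted distances from a new facility to $M$ demand points are sorted, multiplied by coefficients $\lambda_1,\dots,\lambda_M$ and added. For non-monotone coefficients and a polyhedral gauge, the planar problem is solved by inspecting $O(M^4)$ candidate points. We ask whether so many are needed.

For every fixed rational polyhedral gauge in $\mathbb R^d$, the maximum number of isolated optimal solutions is shown to be $\Theta(M^{2d})$, even with equal weights and coefficients arbitrarily close to one. A candidate set that serves all monotone coefficients may also need $\Theta(M^{2d})$ points. We then assume that satisfiability with clauses of unbounded width admits no exponential improvement over exhaustive search (Weak SETH). Under this hypothesis the weighted planar problem cannot be solved in time $O(M^{4-\varepsilon})$ for any such gauge, which matches the upper bound. For equal weights the same hypothesis excludes time $O(M^{3-\varepsilon})$ for these planar gauges, and time $O(M^{2d-\varepsilon})$ for $l_p$-norms in $\mathbb R^d$ with rational $1<p<\infty$.

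**Key words:** Location theory, ordered median, global optimization, finite dominating sets, lower bounds

## 1 Introduction

The median, center and centdian problems, as well as many robust criteria, are special cases of one location model, now usually called the ordered median problem. The book of Nickel and Puerto [15] gives a general account. This paper studies what the generality of the model costs in the continuous single facility case.

Let $\gamma$ be a gauge on $\mathbb R^d$, $d\ge2$. Let $A=(a_1,\dots,a_M)$ be demand points with weights $w_i>0$, and let $\Lambda=(\lambda_1,\dots,\lambda_M)$ be non negative. Write $\gamma(x-A)_{(r)}$ for the $r$-th smallest of the numbers $w_i\gamma(x-a_i)$. The ordered Weber problem is

$$\min_{x\in\mathbb R^d}F(x)=\sum_{r=1}^M\lambda_r\,\gamma(x-A)_{(r)}. \tag{1}$$

Rodríguez-Chía, Nickel, Puerto and Fernández [17] divided the plane into ordered regions, on each of which the order of the distances is fixed. For a fixed polyhedral gauge there are $O(M^4)$ of them. For non-monotone $\Lambda$ they proposed to inspect all these regions, or all points of an associated finite dominating set. They illustrated the loss of convexity by an instance with two optimal solutions. We ask how large this number can be, and whether the exhaustive inspection can be avoided.

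The number of ordered regions is known to reach order $M^4$ for the Euclidean and rectilinear norms [10, 8]. This does not answer either question. For monotone $\Lambda$ the regions are the same, and yet the rectilinear problem is solvable in nearly linear time [11]. For general $\Lambda$ there are branch and bound methods [6], local methods [12] and semidefinite relaxations [4]. Exponential lower bounds on dominating sets are known for several facilities on a network [16]. We know of no bounds of order $M^4$ on the number of optimal solutions of (1), on its dominating sets or on the time needed to solve it.

Most of our results use a single family of coefficients. Fix a rational $\eta\in(0,1]$. For even $M$ we call $\Lambda$ *alternating* if

$$\lambda_r=1+(-1)^r\eta,\qquad r=1,\dots,M.$$

For small $\eta$ this is a slight perturbation of the classical Weber problem.

*Example 1.1.* Take the Tchebychev norm, unit weights, $\Lambda=(0,2,\dots,0,2)$ and the twelve points

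$$(a,0),\ a\in\{-10,-7,-4,6,7,8\},\qquad (0,a),\ a\in\{-34,-31,-28,30,31,32\}.$$

There are exactly 25 optimal solutions, namely the integer points of $[-2,2]^2$. This is verified after Lemma 2.1.

Our bounds on optimal solutions and dominating sets are unconditional. The bounds on running times use the following statement.

**Weak SETH** (see [13]). *There is no $\delta>0$ such that a deterministic algorithm decides the satisfiability of all CNF formulas with $v$ variables and $m$ clauses, of arbitrary width, in time $2^{(1-\delta)v}(v+m)^{O(1)}$.*

The choice of hypothesis matters. The version with clauses of fixed width was refuted in 2026 (see the discussion in [13]), as were the 3SUM and hyperclique hypotheses [1, 9]. Weak SETH is listed in [13] among the hypotheses not known to be ruled out. Our reductions therefore have to handle long clauses.

The idea of letting each coordinate select a pair from two point sets of different spacing comes from lower bounds for translation problems. The closest instance is the quartic bound of Bringmann, Künnemann and Nusser [5] for the discrete Fréchet distance. Here we show that sorting alone turns two such sets into a periodic function, and we use these functions as a Fourier basis.

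Throughout, $d$, $\gamma$ and $\eta$ are fixed, and constants may depend on them. Polyhedral gauges are assumed to have rational extreme points. An algorithm has *exponent* $\alpha$ if it is deterministic and runs in time $O(M^\alpha)$ times a polynomial in the largest encoding length of an input number.

Section 2 develops the geometric construction and counts optimal solutions and candidate points. Section 3 determines the exponent of the weighted planar problem under Weak SETH. Section 4 treats equal weights and $l_p$-norms and closes with some open questions.

## 2 Geometrical properties

In this section $\gamma$ is polyhedral with unit ball $B$. We denote the extreme points of the polar set by $u_1,\dots,u_G$, so that $\gamma(x)=\max_g\langle u_g,x\rangle$. We number them so that $u_1,\dots,u_{d+1}$ are affinely independent. The origin is interior to the polar set, so the $u_g$ positively span $\mathbb R^d$ and there are positive integers $\beta_g$ with

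$$\sum_g\beta_gu_g=0. \tag{2}$$

We first record the upper bounds, which follow from the methods of [17] and [11].

**Proposition 2.1.** *For given demand points and weights there is a set of $O(M^{2d})$ points which, for every $\Lambda$, meets every connected component of the optimal set. For $d=2$, Problem (1) can be solved with $O(M^4\log M)$ arithmetic operations.*

*Proof:* Consider the $O(M^2)$ hyperplanes on which two of the functions $w_i\langle u_g,x-a_i\rangle$ with different linear parts agree. Their normals span $\mathbb R^d$, so the closed cells of their arrangement are pointed. On each cell $F$ is affine and non negative. The optimal set is therefore a nonempty union of closed faces, and each of its components contains one of the $O(M^{2d})$ vertices.

In the plane it suffices to minimize $F$ on each of the $O(M^2)$ lines. On a line, the weighted distances are $M$ piecewise linear functions with at most $G$ pieces each. A sweep maintains their order and the slope of $F$ with $O(M^2\log M)$ operations. □

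For a list $D$ of $2k$ real numbers, with sorted entries $D_{(1)}\le\dots\le D_{(2k)}$, put

$$S(D)=\sum_{r=1}^{2k}(-1)^rD_{(r)}=\sum_{i=1}^k\big(D_{(2i)}-D_{(2i-1)}\big).$$

With alternating $\Lambda$, the value $F(x)$ is the sum of the weighted distances plus $\eta$ times $S$ of their list.

Clearly $S\ge0$, and $S(cD+e)=cS(D)$ for $c>0$ and $e\in\mathbb R$. If two lists have even length and one lies entirely below the other, then $S$ is additive on their union. We write $\tau(t)$ for the distance from $t$ to the nearest integer.

**Lemma 2.1.** *Let $n=2h+1$. Let $V_n(t)$ consist of the numbers $t+ni/2$ and $j/2$, where $i$ and $j$ run through $-h,\dots,h$. Then $S(V_n(t))-S(V_n(0))$ is the distance from $t$ to $\mathbb Z\cap[-h(h+1),h(h+1)]$.*

*Proof:* The moving entry $i$ meets the fixed entry $j$ when $2t=j-ni$. The numbers $j-ni$ are the integers of absolute value at most $2h(h+1)$, each obtained once.

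Before the first meeting, the moving entries have ranks $1,\dots,n$, so $S(V_n(t))$ has slope $-1$. When $i$ passes $j$, its rank changes from $i+j+2h+1$ to $i+j+2h+2$. The slope changes by $2(-1)^{i+j}$, which equals $2(-1)^{2t}$ because $n$ is odd. Thus, within the stated interval, the slope turns to $+1$ at each integer and back to $-1$ halfway to the next one. After the last meeting it remains $+1$. □

In Example 1.1 the distances are at least $7+x_1+3i$, $7-x_1+j$, $31+x_2+3i$ and $31-x_2+j$, for $i,j\in\{-1,0,1\}$, with equality on $[-2,2]^2$. If $\|x\|_\infty\le9$, the first six of these numbers do not exceed the last six. Hence

$$F(x)\ge228+2S(V_3(x_1))+2S(V_3(x_2))\ge236,$$

and $F(x)=236$ exactly at the 25 points named. If $\|x\|_\infty>9$, the first six distances sum to more than 54, since their demand points have barycenter $0$. Then $F(x)>54+186$.

To extend this example, we represent affine functions by remote demand points. Fix a rational point $y_g$ in the relative interior of the facet of $B$ on which $\langle u_g,\cdot\rangle=1$. There is $\rho>0$ such that, for all $g$ and $R>0$,

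$$\gamma(x+Ry_g)\ge R+\langle u_g,x\rangle,\quad\text{with equality if }\|x\|_2\le\rho R. \tag{3}$$

For $e>0$ we say that the demand point $-(e/w)y_g$ with weight $w$ *represents* the function $w\langle u_g,x\rangle+e$.

**Definition 2.1.** *A block is a list of an even number of functions of the form $w\langle u_g,x\rangle+e$, where $w\in[1,1+\eta]$, $e\in\mathbb R$ and $g$ may vary within the list.*

**Proposition 2.2.** *Let $D_1,\dots,D_s$ be blocks of total length $M_0$, and put $\Psi(x)=\sum_\nu S(D_\nu(x))$. Let $Q$ be compact and $\Gamma>0$. There are a constant $C$ and an instance of (1) with $O(M_0)$ demand points, weights in $[1,1+\eta]$ and alternating $\Lambda$ such that*

$$F=C+\eta\Psi\ \text{ on }Q,\qquad F\ge C+\eta\min\{\Psi,\Gamma\}\ \text{ on }\mathbb R^d.$$

*If all block functions have $w=1$ and each $u_g$ occurs an even number of times, then all weights equal one.*

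*Proof:* Choose $R_0\ge1$ such that $\|x\|_2\le\rho R_0$ on $Q$. Let $\sigma_g$ be the sum of the factors $w$ over the block functions that use $u_g$. Take an integer $t=O(M_0)$ such that

$$\kappa_g:=2t\beta_g-\sigma_g\ge2+2/\eta\quad\text{for all }g.$$

At $-R_0y_g$ place $2\lfloor\kappa_g/2\rfloor$ demand points of equal weight and of total weight $\kappa_g$. We call them anchors. Their weights lie in $[1,1+\eta]$, and equal one when $\sigma_g$ is an even integer. Define

$$W(x)=\sum_g\kappa_g\big(\gamma(x+R_0y_g)-R_0-\langle u_g,x\rangle\big).$$

By (3), each term is non negative and vanishes on $Q$. By (2), for every $x$ some $g$ satisfies $\langle u_g,x\rangle\le0$. This term alone gives

$$W(x)\ge\gamma(x)-R_0\big(1+\max_g\gamma(-y_g)\big).$$

So $W\ge\Gamma$ outside a ball $Q'\supset Q$ of radius $O(\Gamma+R_0)$.

Now add the constant $\nu R$ to all functions of $D_\nu$. Choose $R$ so large that all constant terms are at least $2R_0$ and that, on $Q'$, the weighted anchor distances lie below the first block and each block lies below the next. Represent every shifted function by a demand point.

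Let $\mathcal L(x)$ be the list of the weighted anchor distances and the shifted block functions. Since $\sum_g(\sigma_g+\kappa_g)u_g=0$, its entries sum to $C+W(x)$ for a constant $C$. An ordered sum with non negative coefficients is nondecreasing in each entry, so (3) gives

$$F(x)\ge C+W(x)+\eta S(\mathcal L(x)),\quad\text{with equality on }Q.$$

On $Q'$, the value $S(\mathcal L(x))$ is $\Psi(x)$ plus the contribution of the anchors. That contribution is non negative, and it vanishes on $Q$ because the anchors are tied in pairs. Outside $Q'$ we use $S\ge0$ and $W\ge\Gamma\ge\eta\Gamma$. □

The construction takes $O(M_0)$ arithmetic operations, and $R=O(\Gamma+R_0+\max|e|)$ suffices. Coincident demand points can be avoided by using, for each of them, a slightly different point $y_g$ of the same facet. The estimates are unaffected.

**Definition 2.2.** *A wave is a function $c\,\tau(\ell(x))$ with $c>0$ and $\ell$ affine. It is admissible if $c\nabla\ell=wu-w'u'$ for some $u,u'\in\{u_1,\dots,u_G\}$ and $w,w'\in[1,1+\eta]$.*

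Given an admissible wave and $T\ge1$, let $n=2h+1$ be minimal with $h(h+1)\ge T$. The *block of the wave* consists of the $2n=O(\sqrt T)$ functions

$$w\langle u,x\rangle+c\big(\ell(0)+ni/2\big),\qquad w'\langle u',x\rangle+cj/2,\qquad |i|,|j|\le h.$$

By Lemma 2.1, its value of $S$ is

$$cS(V_n(\ell(x)))\ge cS(V_n(0))+c\,\tau(\ell(x)),\quad\text{with equality if }|\ell(x)|\le T. \tag{4}$$

Thus $T$ oscillations cost only $O(\sqrt T)$ demand points.

**Corollary 2.1.** *Let $H=\sum_{\nu=1}^sc_\nu\tau(\ell_\nu)$ be a sum of admissible waves, with $|\ell_\nu|\le T$ on a compact set $Q$ and $T\ge1$. There are a constant $C$ and an instance with $O(s\sqrt T)$ demand points, weights in $[1,1+\eta]$ and alternating $\Lambda$ such that $F\ge C+\eta H$ on $\mathbb R^d$, with equality on $Q$.*

*Proof:* Apply Proposition 2.2 to the blocks of the waves, with $\Gamma=(S(V_n(0))+1)\sum_\nu c_\nu$, and use (4). □

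**Theorem 2.1.** *For every polyhedral gauge in $\mathbb R^d$, the maximum number of isolated optimal solutions of an instance with at most $M$ demand points is $\Theta(M^{2d})$. For every fixed $\eta$, this order is attained with unit weights and alternating $\Lambda$.*

*Proof:* Proposition 2.1 gives the upper bound. For the lower bound use the coordinates $\xi_j=\langle u_j-u_{d+1},x\rangle$, $j=1,\dots,d$. Let $T$ be a positive integer, let $Q=\{x:\max_j|\xi_j|\le T\}$, and let $H$ contain each wave $\tau(\xi_j)$ twice.

Corollary 2.1 gives an instance with $O(\sqrt T)$ points. Its weights equal one by the last assertion of Proposition 2.2. Every optimal solution satisfies $H=0$, that is, $\xi\in\mathbb Z^d$, and all $(2T+1)^d$ such points of $Q$ are optimal. □

For monotone $\Lambda$ the optimal set is convex. Nevertheless, a dominating set that is to serve all such $\Lambda$, as in a scenario analysis, can be no smaller.

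**Theorem 2.2.** *For every polyhedral gauge in $\mathbb R^d$ and every $n$, there are $2dn+O(1)$ demand points of unit weight and $n^{2d}$ locations, each of which is the unique optimal solution for some nondecreasing $\Lambda$.*

*Proof:* Use the coordinates of the previous proof and let $Q=\{x:\xi\in[-1,n^2]^d\}$. For each $j=1,\dots,d$ take the block

$$\langle u_j,x\rangle-ni,\qquad\langle u_{d+1},x\rangle+k,\qquad0\le i,k<n.$$

Shift these blocks so that on $Q$ they are separated and exactly represented by demand points.

Above them add $G$ groups of $\beta=\sum_h\beta_h$ functions. Each group has $\beta_h$ functions with gradient $u_h$, for every $h$. Choose the constant terms so far apart that the order of these functions is fixed on $Q$, the groups follow one another from the top, and the largest function of group $g$ has gradient $u_g$. Let $K_k(x)$ be the sum of the $k$ largest distances. By (2), $K_{(g-1)\beta+1}$ has gradient $u_g$ on $Q$.

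Let $x^0$ have coordinates in $\{0,\dots,n^2-1\}^d$. In block $j$ exactly two functions are tied at $x^0$, say in positions $k_j$ and $k_j+1$ from the top of the whole list. Near $x^0$, the function $K_{k_j}$ is an affine function plus $\frac12|\xi_j(x-x^0)|$. Since the $u_g$ positively span $\mathbb R^d$, there are $\mu_g\ge0$ such that

$$F=\sum_jK_{k_j}+\sum_g\mu_gK_{(g-1)\beta+1}$$

equals a constant plus $\frac12\sum_j|\xi_j(x-x^0)|$ near $x^0$. This is an ordered Weber function with nondecreasing $\Lambda$. It is convex, so its strict local minimizer $x^0$ is its unique minimizer. □

## 3 Complexity of the single facility model

A large number of optimal solutions does not by itself make one of them hard to find. In this section we encode a CNF formula by a short sum of waves and then apply Corollary 2.1. The first step is the width reduction of Schuler [18].

**Lemma 3.1.** *A CNF formula with $v$ variables and $m$ clauses can be replaced by at most $(m+1)^{v/q}$ formulas, each with at most $m$ clauses of at most $q$ literals, such that it is satisfiable if and only if one of them is. The time needed is $(m+1)^{v/q}(v+m)^{O(1)}$.*

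*Proof:* We may assume that no clause contains a variable twice. While some clause has more than $q$ literals, branch into two cases: shorten it to its first $q$ literals, or set these literals to false and simplify. Along a branch the first case occurs at most $m$ times, and the second at most $j=\lfloor v/q\rfloor$ times. Hence there are at most $\binom{m+j}{j}\le(m+1)^j$ leaves. □

We shall take $q$ to be a small multiple of $v$. It is therefore essential that the number of waves in the next lemma is only singly exponential in $q$. The proof uses the classical hyperbolic cross truncation [7], and passes from cosines to another profile in the manner of Barron [3].

**Lemma 3.2.** *Fix positive integers $d$, $b$ and $N$. There is a constant $c$ with the following property. From a CNF formula with $v$ variables and $m\ge1$ clauses of at most $q$ literals, $1\le q\le v$, one can compute in time $(m2^q)^cv^{O(1)}$ an integer $L=O(2^{(1+1/b)v/d})$, a rational number $\vartheta$ and a function*

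$$H(\xi)=\sum_{\nu=1}^s\tau(\langle\omega_\nu,\xi\rangle+\theta_\nu),\qquad s\le(m2^q)^c,$$

*such that:*

1. *$\omega_\nu\in[N,N+1]^d\cap L^{-1}\mathbb Z^d$, and the $\theta_\nu\in[0,1)$ have a common denominator of at most $(m2^q)^c$.*
2. *If the formula is satisfiable, then $H\le\vartheta$ at some point of $[0,L]^d$.*
3. *Otherwise $H\ge\vartheta+1$ on $\mathbb R^d$.*

*Proof:* *Step 1: Assignments as digits.* Let $P=2^{b+1}$, $h=\lceil v/(db)\rceil$ and $L=P^h$. After adding unused variables, split the variables into groups of size $b$, indexed by $(j,i)$ with $1\le j\le d$ and $0\le i<h$. An assignment of group $(j,i)$ is an integer $z_{ji}\in[0,2^b)$. We encode a full assignment by the integer point of $[0,L]^d$ with

$$\xi_j=\sum_i2z_{ji}P^i.$$

Modulo one, $\xi_j/P^{i+1}$ then lies in the arc $I_{z_{ji}}$, where $I_z=[2z/P,(2z+1)/P]$. Different arcs are at distance at least $1/P$ in $\mathbb R/\mathbb Z$.

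For a literal $y$ of group $(j(y),i(y))$, let $U_y$ be the union of the arcs $I_z$ for which $z$ makes $y$ true. Put

$$f_y(t)=\min\{1,\,2P\operatorname{dist}(t,U_y)\},\qquad \Phi(\xi)=\sum_{\text{clauses }Y}\ \prod_{y\in Y}f_y\big(\xi_{j(y)}/P^{i(y)+1}\big).$$

The function $\Phi$ vanishes at the encoding of a satisfying assignment.

On the other hand, $\max\{f_y,f_{\neg y}\}=1$ everywhere. Given any $\xi$, we can therefore choose for each variable a literal whose factor is one, and declare it false. If the formula is unsatisfiable, this assignment violates a clause, and so $\Phi(\xi)\ge1$.

*Step 2: A short Fourier expansion.* The functions $f_y$ are continuous and piecewise linear, and they belong to a finite family depending only on $b$. Hence their Fourier coefficients satisfy $|\hat f_y(k)|\le a(1+|k|)^{-2}$ for an integer $a=a(b)\ge1$.

Expand the product belonging to a clause $Y$. Its terms are indexed by $k\in\mathbb Z^Y$ and have frequencies in $L^{-1}\mathbb Z^d$. With $\Pi(k)=\prod_y(1+|k_y|)$, the coefficient of term $k$ has modulus at most $\min\{1,a^q\Pi(k)^{-2}\}$.

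Keep the terms with $\Pi(k)\le Z$. Since $\sum_{k\in\mathbb Z}(1+|k|)^{-3/2}<5$, at most $5^qZ^{3/2}$ terms are kept, and the moduli of the others sum to at most $(5a)^qZ^{-1/2}$. For $Z=(16m(5a)^q)^2$ the total error over all clauses is at most $1/16$. Taking real parts, we obtain $(m2^q)^{O(1)}$ terms of the form

$$\alpha\cos2\pi(\langle\omega,\xi\rangle+\theta),\qquad0\le\alpha\le1,\quad\omega\in L^{-1}\mathbb Z^d,\quad\theta\in\tfrac14\mathbb Z.$$

The retained indices can be listed recursively. The numbers $\alpha$ are given by elementary integrals and can be approximated in time polynomial in $v$, $\log m$ and the number of digits required.

*Step 3: From cosines to waves.* The function $\tau$ is even, has mean $1/4$, and has first Fourier coefficient $-1/\pi^2$. Therefore

$$\cos2\pi t=\pi^2\int_0^1(1-\cos2\pi r)\,\tau(t-r)\,dr-\frac{\pi^2}{4}.$$

The integrand is Lipschitz in $r$, uniformly in $t$. Its Riemann sum with $J$ equidistant nodes thus has error $O(1/J)$, and the coefficients of this sum are non negative. Choose $J$ divisible by four and equal to a sufficiently large constant times the number of cosine terms. After rounding the coefficients to rationals we have

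$$\Big|\sum_{\nu=1}^{s_0}\alpha_\nu\tau(\langle\omega_\nu,\xi\rangle+\theta_\nu)-\alpha_0-\Phi(\xi)\Big|\le\frac18, \tag{5}$$

where $s_0=(m2^q)^{O(1)}$, $\theta_\nu\in[0,1)\cap J^{-1}\mathbb Z$, and $\alpha_\nu\in[0,1]$ for $\nu\ge1$. Add an integer vector to each $\omega_\nu$ to bring it into $[N,N+1]^d$. Then (5) still holds for $\xi\in\mathbb Z^d$.

*Step 4: Unit coefficients and non-integer points.* Let $K=4s_0$, and let $H_0$ contain the $\nu$-th wave $\lfloor K\alpha_\nu\rfloor$ times, with coefficient one. This rounding changes the sum by at most $s_0/2=K/8$, so

$$|H_0-K\alpha_0-K\Phi|\le K/4\quad\text{on }\mathbb Z^d.$$

If $H_0$ has $s_1$ terms, it is Lipschitz for the $l_1$-norm with constant $(N+1)s_1$. Write $|\xi|_+=\xi_1+\dots+\xi_d$ and put

$$H(\xi)=H_0(\xi)+(N+1)s_1\sum_{j=1}^d\Big(\tau(N|\xi|_++\xi_j)+\tau(N|\xi|_+)\Big).$$

The added waves satisfy assertion 1 and vanish on $\mathbb Z^d$. The $j$-th bracket is at least $\tau(\xi_j)$. Hence rounding $\xi$ to a nearest integer point does not increase $H$. Assertions 2 and 3 now follow from Step 1 with $\vartheta=K(\alpha_0+1/4)$, because $K/2\ge1$. □

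**Lemma 3.3.** *Fix $d$, $N$ and $0<\varepsilon\le1$. Suppose that, for every fixed $b$, cases 2 and 3 of Lemma 3.2 can be distinguished deterministically in time $L^{d-\varepsilon/2}(s+v+m)^{O(1)}$. Then Weak SETH is false.*

*Proof:* Choose $b\ge4d/\varepsilon$. Then $(1+1/b)(1-\varepsilon/(2d))\le1-\varepsilon/(4d)$. Formulas of width $q$ can therefore be decided in time

$$2^{(1-\varepsilon/(4d))v}\,2^{c'q}\,(v+m)^{O(1)},$$

with constants independent of $q$. Choose a rational $\kappa\in(0,1]$ with $c'\kappa\le\varepsilon/(8d)$ and apply Lemma 3.1 with $q=\lceil\kappa v\rceil$. It produces at most $(m+1)^{1/\kappa}$ formulas, which is a polynomial number. An arbitrary formula is thus decided in time $2^{(1-\varepsilon/(8d))v}(v+m)^{O(1)}$. □

**Theorem 3.1.** *Assume Weak SETH. For every polyhedral gauge in the plane and every $\varepsilon>0$, no algorithm of exponent $4-\varepsilon$ computes the optimal value of (1). For every fixed $\eta$, this holds already for alternating $\Lambda$ and weights in $[1,1+\eta]$.*

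*Proof:* We may assume $\varepsilon\le1$. Choose linearly independent extreme points $u,u'$ of the polar set, and use the coordinates $\xi_1=\langle u,x\rangle$ and $\xi_2=-\langle u',x\rangle$. Apply Lemma 3.2 with $d=2$ and $N=\lceil1/\eta\rceil$.

A term of $H/N$ with frequency $\omega=(\omega',\omega'')$ is a wave $c\,\tau(\ell)$ with

$$c\nabla\ell=\frac{\omega'}N\,u-\frac{\omega''}N\,u'.$$

Both factors lie in $[1,1+\eta]$, so the wave is admissible. On $Q=\{x:\xi\in[0,L]^2\}$ we have $|\ell|=O(L)$. Corollary 2.1 yields an instance with $M=O(s\sqrt L)$. Its optimal value is at most $C+\eta\vartheta/N$ if the formula is satisfiable, and at least $C+\eta(\vartheta+1)/N$ otherwise.

By assertion 1 of Lemma 3.2 and the remarks after Proposition 2.2, all numbers have $O(v+\log m)$ bits. The instance and $C$ are computed in time $M(v+\log m)^{O(1)}$. An algorithm of exponent $4-\varepsilon$ would therefore distinguish the two cases in time $L^{2-\varepsilon/2}(s+v+m)^{O(1)}$, and Lemma 3.3 applies. □

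Together with Proposition 2.1, this shows that under Weak SETH the exponent four of the exhaustive approach is optimal. The hard instances have all their weights and coefficients within $\eta$ of those of the unweighted Weber problem.

## 4 Extensions

### 4.1 Equal weights

With equal weights, a fixed polyhedral gauge allows only finitely many wave directions, so the proof of Theorem 3.1 does not apply. A cubic bound can be obtained from blocks with three gradients. We use translated unions of intervals, as in [2], and the splitting of variables of Williams [19].

**Theorem 4.1.** *Assume Weak SETH. For every polyhedral gauge in the plane and every $\varepsilon>0$, no algorithm of exponent $3-\varepsilon$ computes the optimal value of (1), even for unit weights and alternating $\Lambda$.*

*Proof:* The number $S(D)$ is the measure of the set of reals that have an odd number of entries of $D$ below them. So if $D$ lists the endpoints of several finite unions of intervals, $S(D)$ is the measure $|\cdot|$ of their symmetric difference.

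Split the variables of a CNF formula into three groups with $n=2^{\lceil v/3\rceil}$ assignments each, numbered from $0$. Use the coordinates $\xi_1=\langle u_1-u_2,x\rangle$ and $\xi_2=\langle u_3-u_2,x\rangle$. Let $Q$ be given by $0\le\xi_1\le n^2-1$ and $0\le\xi_2\le n^2-n$.

Blocks of length two give the four functions

$$|\xi_1|,\quad|\xi_1-(n^2-1)|,\quad|\xi_2|,\quad|\xi_2-(n^2-n)|,$$

whose sum is minimal exactly on $Q$. Add the blocks of the waves $\tau(\xi_1)$ and $n\tau(\xi_2/n)$, with $T=n^2$. By (4), the sum so far is minimal exactly at the points

$$\xi=(ni+j,\ nk),\qquad i,j,k\in\{0,\dots,n-1\}. \tag{6}$$

For each clause let

$$E_1=\bigcup_i[-ni,-ni+1],\qquad E_2=\bigcup_j[j,j+1],\qquad E_3=\bigcup_k[-nk,-nk+n],$$

where $i$, $j$ and $k$ run through those assignments of the three groups that satisfy no literal of the clause. Put $X_a=E_a+\langle u_a,x\rangle$ for $a=1,2,3$. At a point (6), $|X_1\cap X_2\cap X_3|$ equals one if $(i,j,k)$ violates the clause, and zero otherwise.

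The block formed by the endpoints of $X_1,X_2,X_3$ has

$$S=\sum_a|E_a|-2\sum_{a<a'}|X_a\cap X_{a'}|+4|X_1\cap X_2\cap X_3|.$$

Take an interval $J$ so long that $X_a\subset J+\langle u_{a'},x\rangle$ for all $a,a'$ and all $x\in Q$. For each $a<a'$ add the block formed by the endpoints of $X_a$ and of $(J\setminus E_{a'})+\langle u_{a'},x\rangle$. It has

$$S\ge|J\setminus E_{a'}|-|E_a|+2|X_a\cap X_{a'}|,$$

with equality on $Q$. The four blocks of the clause therefore contribute at least a constant plus $4|X_1\cap X_2\cap X_3|$, with equality on $Q$.

Take every block twice. The resulting sum $\Psi$ has an explicit lower bound $\Psi_0$, which is attained if and only if the formula is satisfiable. Proposition 2.2 with $\Gamma=|\Psi_0|+1$ gives an instance with unit weights, $M=O(nm)$ and numbers of $O(v+\log m)$ bits. Its optimal value is $C+\eta\Psi_0$ if and only if the formula is satisfiable. For $\varepsilon\le1$, an algorithm of exponent $3-\varepsilon$ would decide this in time $2^{(1-\varepsilon/3)v}(v+m)^{O(1)}$. □

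### 4.2 Non polyhedral case

For smooth norms, equal weights already provide every wave direction, in every dimension. Let $\gamma$ be the $l_p$-norm with rational $1<p<\infty$, and let $\|\cdot\|_*$ be its dual norm.

**Proposition 4.1.** *Let $H=\sum_{\nu=1}^sc_\nu\tau(\ell_\nu)$, where $\|c_\nu\nabla\ell_\nu\|_*=2$ and $|\ell_\nu|\le T$ on a compact set $Q$, with $T\ge1$. For every $\delta>0$ there are a constant $C$ and an instance with $O(s\sqrt T)$ demand points, unit weights and alternating $\Lambda$ such that*

$$F\ge C+\eta H\ \text{ on }\mathbb R^d,\qquad F\le C+\eta H+\delta\ \text{ on }Q.$$

*Proof:* For $\|u\|_*=1$, let $y$ be the unit vector with $\langle u,y\rangle=1$. The modulus of smoothness of $l_p$ has power type $r=\min\{p,2\}$, that is, $\gamma(y+z)+\gamma(y-z)\le2+O(\gamma(z)^r)$ uniformly in $y$ and $z$ [14]. Since $\gamma(y\pm z)\ge1\pm\langle u,z\rangle$, we obtain in place of (3)

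$$0\le\gamma(x+Ry)-R-\langle u,x\rangle\le O\big(\gamma(x)^rR^{1-r}\big). \tag{7}$$

Form the block of each wave with $u=\frac12c_\nu\nabla\ell_\nu$, $u'=-u$ and $w=w'=1$. Within each block the linear parts sum to zero. As anchors take two points at each of $\pm R_0e_1$, where $e_1$ is the first coordinate vector, and put

$$W(x)=2\gamma(x+R_0e_1)+2\gamma(x-R_0e_1)-4R_0\ \ge\ \max\{0,\,4\gamma(x)-4R_0\}.$$

By (7) we can choose $R_0$ so that $W\le\delta/2$ on $Q$. Choose $\Gamma$ as in Corollary 2.1, and then $Q'$ and $R$ as in Proposition 2.2. Increase $R$ until the errors (7) of all block functions sum to at most $\delta/4$ on $Q$.

The lower bound follows exactly as before. The upper bound follows because all $\lambda_r\le2$. □

**Theorem 4.2.** *Consider (1) in $\mathbb R^d$ with the $l_p$-norm for a fixed rational $1<p<\infty$, unit weights and alternating $\Lambda$.*

*i) There are instances with at most $M$ demand points and $\Omega(M^{2d})$ disjoint open cubes, each containing a local minimizer whose value is smaller than all values on the boundary of the cube.*

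*ii) Under Weak SETH, for every $\varepsilon>0$, no algorithm of exponent $2d-\varepsilon$ computes the optimal value with absolute error at most one.*

*Proof:* i) Apply Proposition 4.1 to $H=\sum_j\tau(2x_j)$, with $Q=[-T/2,T/2]^d$ and $\delta=\eta/4$. The set $Q$ contains $\Omega(T^d)$ cubes of side $1/2$ centered at points of $\frac12\mathbb Z^d$. At their centers $H=0$, and on their boundaries $H\ge1/2$. The claim follows since $M=O(\sqrt T)$.

ii) We may assume $\varepsilon\le1$. Take $H$ from Lemma 3.2 with $N=1$, and let $\xi=2x$. The wave

$$\tau(2\langle\omega_\nu,x\rangle+\theta_\nu)/\|\omega_\nu\|_*$$

satisfies the hypothesis of Proposition 4.1. Repeat it a number of times that differs from $4s\|\omega_\nu\|_*$ by at most one. Since $1\le\|\omega_\nu\|_*\le2d$, the resulting sum $H'$ has $O(s^2)$ terms and satisfies $|H'-4sH|\le s/2$. For $H'$, the two cases of Lemma 3.2 are thus separated by a gap of at least $3s\ge3$.

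Apply Proposition 4.1 to $H'$ with $Q=[0,L/2]^d$ and $\delta=\eta/2$. This gives $M=O(s^2\sqrt L)$. Move each demand point by at most $\delta/(2M)$ to a rational point, which changes $F$ by at most $\delta$ everywhere. A gap of at least $3\eta-3\delta\ge\eta$ remains. Scaling the demand points by $\lceil4/\eta\rceil$ makes the gap at least four, so an absolute error of one is enough to distinguish the cases.

By (7), the numbers $R_0$ and $R$ are polynomially bounded in $s$ and $L$. The vectors $u$ and $y$ are given by explicit rational powers. Hence the rounded points, and the threshold to within $1/2$, have $O(v+\log m)$ bits and are computed in time $M(v+\log m)^{O(1)}$. Lemma 3.3 completes the proof. □

### 4.3 Conclusions

For a fixed rational polyhedral gauge, the bound $O(M^{2d})$ is attained by the number of optimal solutions of a single instance. It is also attained by the size of a dominating set for the convex instances alone. Under Weak SETH, the exponent four is optimal for the running time of the weighted planar problem, and $l_p$-norms with rational $1<p<\infty$ require exponent at least $2d$ even with equal weights.

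Two gaps remain for fixed polyhedral gauges. With equal weights in the plane, our bounds place the exponent between three and four under Weak SETH. For $d\ge3$, the directions of admissible waves lie in finitely many planes, so our reduction does not give the exponent $2d$. It would also be of interest to find the corresponding exponents for the multifacility models of [17].
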